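\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\R{\mathbb R}
\newcommand\eps{\varepsilon}

\begin{document}

\begin{center}
\hrule\vskip6mm
{\large\bfseries REPEATING AN APPROVAL-PREFERENTIAL VOTE.\\[2pt]
THE ROUTE FROM THE GOOD TO THE BEST}\\[3mm]
Claude. Autonomous unpublished manuscript
\vskip6mm\hrule
\end{center}

\begin{abstract}
The path-revised approval choice of Camps, Mora and Saumell replaces the status quo by the option that is most surely better. We ask what happens when the winner becomes the status quo and the vote is held again, with the same options and sincere, unchanged preferences. The process stops at a Schulze winner. We determine how long this takes and which way it goes. With complete strict rankings, and with ties broken by the revised preferences, the largest possible number of rounds is exactly the number of different weights of majority coalitions. Under the same tie rule, consider Euclidean preferences and an electorate with connected support, no mass on hyperplanes and a unique Tukey median. As the agenda fills the space, the successive winners, started inside the convex hull of the support, converge to a curve that does not depend on the agenda: the steepest ascent of Tukey depth. Finally, for a normal electorate in dimension $d\ge2$, a status quo other than the mean, and $N$ independent proposals with a bounded density that is bounded below on the relevant ball, the number of rounds is of exact order $N^{2/(3d-1)}$ with probability tending to one.
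\end{abstract}

\rightline{Chi va piano va sano e va lontano}
\rightline{(Italian proverb)}

\setcounter{section}{-1}
\section{Introduction}

An assembly of 100 members has three possible regulations $a,b,c$, of which $c$ is in force. The members rank them as follows:
\begin{equation}\label{eq:ex}
45:\ a>b>c,\qquad 35:\ b>c>a,\qquad 20:\ c>a>b.
\end{equation}
Each of them approves whatever he prefers to the regulation in force. Under ordinary approval voting, $b$ replaces $c$ with 80 approvals. If the matter is raised again, $a$ replaces $b$ with 65 approvals. Then $c$ replaces $a$ with 55, and so on for ever.

Let the assembly use instead the path-revised approval choice of Camps, Mora and Saumell \cite{cms}, which is recalled in \S\,\ref{ss:prac}. In the first vote this method finds $b$ better than $c$ with a confidence of 25, and $a$ better than $c$ with a confidence of 10. So it adopts $b$. In a second vote it adopts $a$, with a confidence of 10. A third vote changes nothing.

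The method was designed to favour a surely good option, here $b$, over a doubtfully best one, here $a$. However, goodness is measured against the status quo, and the decision itself moves the status quo. In the example, the best option is merely postponed by one vote. How long can such a postponement be? And which options are in force in the meantime?

This article answers both questions. The delay is not bounded by a constant: with a natural rule for ties, the worst case is exactly $\lceil n/2\rceil$ rounds for $n$ equal voters, and exactly $2^{n-1}$ for $n$ parties of generic weights (Theorem~\ref{th:count}).

Long delays are also the normal behaviour in the spatial model. Under mild conditions on the electorate, a rich agenda makes every reform tiny, and the reforms add up to a curve that is determined by the electorate and the starting point alone (Theorem~\ref{th:route}). For a normal electorate and $N$ random proposals in the plane, the journey takes of the order of $N^{2/5}$ votes. In dimension $d\ge2$ the exponent is $2/(3d-1)$ (Theorem~\ref{th:random}).

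Section~1 reviews the method and the related work. The results are stated and discussed in Section~2, and their proofs are collected in Appendix~A.

\section{Existing results}

\subsection{The path-revised approval choice}\label{ss:prac}

Let $A$ be a finite set of options, the \textbf{agenda}, which includes the default option. Let $V_{xy}$ be the fraction of the vote that prefers $x$ to $y$. These numbers form the \textbf{Llull matrix}. The \textbf{path score} $V^*_{xy}$ is the maximum of $\min_i V_{x_ix_{i+1}}$ over all paths $x=x_0,x_1,\dots,x_k=y$ in $A$. By concatenating paths one gets
\begin{equation}\label{eq:min}
V^*_{xz}\ge\min(V^*_{xy},V^*_{yz})\qquad\text{for pairwise different }x,y,z.
\end{equation}
The \textbf{confidence} that $x$ is better than $y$ is $D_{xy}=V^*_{xy}-V^*_{yx}$, and $x\succ y$ means $D_{xy}>0$. Schulze \cite{s11} proved that $\succ$ is transitive. An option $y$ for which no $x$ satisfies $x\succ y$ is a Schulze winner, called a \textbf{strong path-top choice} in \cite{cms}.

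If the default $y$ is not such an option, the \textbf{path-revised approval choices} are the options $x$ that maximize $D_{xy}$. The method comes from \cite[\S\,7.2]{logic} and is studied in \cite{cms}. One of its properties is named there after Condorcet's last desideratum: if $x$ is such a choice and $x'$ is not, then $D_{x'x}<D_{xy}$.

\subsection{What is known about repeated votes}

The analysis of \cite{cms} concerns a single vote. Schulze \cite{s18}, in a discussion of supermajority requirements, observes that a status quo that changes only along $\succ$ cannot cycle. This gives part~(a) of Theorem~\ref{th:count}.

For majority rule in the spatial model, McKelvey \cite{mck} showed that, in the absence of an equilibrium, whoever chooses the proposals can lead the assembly anywhere. Bhattacharya and Ciardiello \cite{bc} have recently shown that, for an even number of voters, a suitably placed one-point core can be reached by some sequence of majority votes.

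The closest precedent is due to Kramer \cite{kra}. In his model each challenger maximizes its vote against the incumbent, which amounts to repeating the unrevised approval choice. He showed that the winners are then drawn towards the minmax set. As far as we know, neither a limiting trajectory nor the order of the number of rounds had been obtained, either for that process or for the revised one.

\subsection{Tools borrowed from elsewhere}

We use Kramer's observation that a large enough majority always moves towards the centre, and McKelvey's device of moving outwards by reflections. The limiting curve is an instance of Moreau's sweeping process \cite{mor}. The length bound and the comparison of squared distances in \S\,\ref{ss:descents} are adapted from that theory (see \cite{mm}, and \cite{mp} for steepest descent curves). Bounding chains of random points by their expected number goes back to Hammersley \cite{ham}. Other greedy walks on random points are studied in \cite{bm}. Everything we need from these sources is proved below.

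\section{The repeated vote}

\subsection{Runs}

We assume that the agenda and the preferences do not change, and that each voter approves the options that he prefers to the current default. Former defaults stay on the agenda. So the Llull matrix is the same in every round.

A \textbf{run} is a sequence $y_0,y_1,\dots,y_T$ such that $y_{j+1}\succ y_j$ is a path-revised approval choice for the default $y_j$, and no option $x$ satisfies $x\succ y_T$. We call $T$ its \textbf{number of rounds}.

Path scores are often tied, so there may be several choices in a round. We call a run \textbf{thorough} if no choice $x$ for the default $y_j$ satisfies $x\succ y_{j+1}$. Since $\succ$ is transitive, thorough runs start from every default.

\subsection{How many rounds can be needed?}

\begin{theorem}[proof in \S\,\ref{ss:count}]\label{th:count}
\textup{(a)} Every run has at most $|A|-1$ rounds and ends at a strong path-top choice.

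\textup{(b)} Along a thorough run, both the revised approval $V^*_{y_{j+1}y_j}$ and the confidence $D_{y_{j+1}y_j}$ decrease strictly.

\textup{(c)} Let the voters have given positive weights of sum $1$, and let them submit complete strict rankings. Let $L$ be the number of different values above $1/2$ taken by the weight of a coalition. Then every thorough run has at most $L$ rounds. There is a profile with $L+1$ options and a default whose only run has $L$ rounds.
\end{theorem}

The decrease of the confidence is Condorcet's last desideratum applied round after round. For $n$ equal voters one has $L=\lceil n/2\rceil$. If all coalitions of $n$ parties have different weights, then $L=2^{n-1}$.

The bound in (c) needs a tie rule. When all voters have the same ranking, every option above the default is a choice, so a careless assembly can go through the whole agenda.

\subsection{The spatial model}\label{ss:model}

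Let the options be points of $\R^d$. Each voter has an ideal point and prefers the options that are nearer to it. The \textbf{electorate} is the distribution $\mu$ of the ideal points. For a unit vector $u$ put $F(u,s)=\mu\{p: p\cdot u<s\}$. Then
\begin{equation}\label{eq:V}
V_{xy}=F(u,\,y\cdot u-a/2)\qquad\text{for }x=y-au,\ a>0.
\end{equation}
The \textbf{opposition} to $y$ is
\[
\tau(y)=\sup_u F(u,y\cdot u)=\sup_{x\ne y}V_{xy}.
\]
The number $1-\tau(y)$ is the Tukey depth of $y$ \cite{tuk}. We write $m=\min\tau$ and $K_t=\{y:\tau(y)\le t\}$. The sets $K_t$ with $m\le t<1$ are compact and convex.

We call $\mu$ \textbf{admissible} if it gives no mass to hyperplanes, its support is connected, and $\tau$ has a single minimizer $y_*$, the Tukey median. No symmetry is required, although central symmetry makes the third condition follow from the other two. For an admissible electorate, $\tau(y)<1$ holds exactly in the interior of the convex hull of the support.

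\subsection{The route does not depend on the agenda}

We allow the actual vote to differ slightly from \eqref{eq:V}. Let us say that a vote is \textbf{$\beta$-rich} when two conditions hold:
\begin{itemize}
\item Every point within distance $1/\beta$ of $y_*$ lies within distance $\beta$ of the agenda.
\item Every entry of the Llull matrix is within $\beta$ of the value \eqref{eq:V}.
\end{itemize}
By the uniform law of large numbers for half-spaces \cite{vc}, the second condition holds with high probability for a large sample of voters from $\mu$, whatever the agenda.

\begin{theorem}[proof in \S\,\ref{ss:descents}--\ref{ss:route}]\label{th:route}
Let $\mu$ be admissible and let $t_0=\tau(y_0)$ satisfy $m<t_0<1$. There is a continuous curve $\gamma:[m,t_0]\to\R^d$, depending only on $\mu$ and $y_0$, with $\gamma(t_0)=y_0$ and $\tau(\gamma(t))=t$, that has the following property. For every $\delta>0$ there is $\beta>0$ such that every thorough run from $y_0$ in a $\beta$-rich vote satisfies:

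\textup{(a)} $|y_j-\gamma(t_j)|\le\delta$ for all $j$, for some levels $t_0\ge t_1\ge\dots\ge t_T\ge m$;

\textup{(b)} $|y_{j+1}-y_j|\le\delta$ for all $j<T$, and $|y_T-y_*|\le\delta$;

\textup{(c)} the confidence $D_{y_{j+1}y_j}$ is within $\delta$ of $\tau(y_j)-m$ for all $j<T$.

The curve $\gamma$ is the limit, as $\eps\to0$, of the sequence that starts from $y_0$ and passes successively to the nearest point of $K_{t_0-\eps},K_{t_0-2\eps},\dots$
\end{theorem}

So the status quo is pushed by the shrinking regions $K_t$, always at right angles to their boundary. In this sense $\gamma$ is the curve of steepest ascent of the depth.

Once the agenda is rich, adding proposals to it cannot appreciably change either the destination or the route. This contrasts with McKelvey's theorem. On the other hand, by (b), a single vote changes almost nothing, and the number of rounds tends to infinity as $\beta\to0$.

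\subsection{The number of rounds for random proposals}

One might expect $N$ scattered proposals to produce about $N^{1/d}$ rounds, since their spacing is of order $N^{-1/d}$. For $d\ge2$ the true order is smaller.

\begin{theorem}[proof in \S\,\ref{ss:random}]\label{th:random}
Let $d\ge2$, let $\mu$ be a non-degenerate normal distribution with mean $0$, and let the Llull matrix be given by \eqref{eq:V}. Let the agenda consist of $y_0\neq0$ and $N$ independent proposals with a bounded density $g$. Assume that $g$ is bounded away from zero on a ball $\{|x|\le R\}$ with $R>|y_0|$. Then there are constants $c,C>0$ such that, with probability tending to $1$ as $N\to\infty$, every run from $y_0$ has a number of rounds $T$ with
\[
c\,N^{2/(3d-1)}\ \le\ T\ \le\ C\,N^{2/(3d-1)}.
\]
\end{theorem}

No tie rule is needed here. The proposals may be drawn, for instance, from the electorate itself.

The exponent can be understood as follows. A reform of length $a$ that deviates by an angle $\theta$ from the best direction falls short of the greatest possible approval by an amount of order $a+\theta^2$. So the reforms whose shortfall is at most $\rho$ fill a thin spike of volume about $\rho^d\rho^{(d-1)/2}$. The first proposal appears in it when this volume is about $1/N$, which gives steps of length $\rho=N^{-2/(3d-1)}$. The proof must also control the reverse path scores, which depend on the whole agenda, and the overlap between successive spikes.

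\subsection{Additional examples}

\paragraph{Three parties.} With the weights of \eqref{eq:ex}, the majority coalitions weigh 100, 80, 65 and 55. So $L=4$. This bound is attained by
\[
\begin{aligned}
45&:\ x_3>x_2>x_1>x_0>x_4,\\
35&:\ x_4>x_2>x_1>x_0>x_3,\\
20&:\ x_4>x_3>x_1>x_0>x_2.
\end{aligned}
\]
Although $x_4$ is a Condorcet winner, the run from $x_0$ goes through $x_1,x_2,x_3,x_4$, with confidences 55, 35, 20 and 10.

\paragraph{Agreed issues are settled first.} For a normal electorate with mean $0$ and covariance $\Sigma$, the route is the curve $e^{-s\Sigma^{-1}}y_0$, $s\ge0$ (see the end of \S\,\ref{ss:route}). Take two independent issues with variances 1 and 4. When the distance to the mean has been halved on the divisive issue, it has already been divided by 16 on the other one.

\section{Concluding remarks}

Preferring the surely good to the doubtfully best does not exclude the best. If the vote is repeated, it only delays it. The path revision ensures that the process stops, and along a thorough run each reform is adopted with less confidence than the one before.

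The delay can be substantial. In the setting of Theorem~\ref{th:random}, the strong path-top choice reaches the final outcome in one vote, whereas the path-revised approval choice needs a power of $N$. The proof gives the same exponent for the unrevised approval choice, that is, for Kramer's process on a random agenda.

Our results assume sincere voters who look no further than the current round. Theorem~\ref{th:random} is proved only for normal electorates, and we have not shown that $T/N^{2/(3d-1)}$ converges.

\appendix
\section{Mathematical proofs}

\subsection{The worst case}\label{ss:count}

\begin{proof}[Proof of Theorem~\ref{th:count}]
(a) Since $\succ$ is transitive and asymmetric, no option occurs twice in a run. The last one is a strong path-top choice by definition.

(b) Let $y,x,x'$ be consecutive terms of a thorough run. Put
\[
a=V^*_{xy}>b=V^*_{yx},\qquad a'=V^*_{x'x}>b'=V^*_{xx'}.
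\]
As $x'\succ x$, thoroughness implies that $x'$ is not a choice for the default $y$. Therefore
\begin{equation}\label{eq:notchoice}
D_{x'y}<a-b.
\end{equation}
Assume that $a'\ge a$. By \eqref{eq:min} we have $V^*_{x'y}\ge a$ and $b\ge\min(V^*_{yx'},a')$. Since $a'>b$, the latter forces $V^*_{yx'}\le b$. This contradicts \eqref{eq:notchoice}. So $a'<a$.

Now \eqref{eq:min} gives $V^*_{x'y}\ge a'$ and $b'\ge\min(a,V^*_{yx'})$. Since $a>b'$, it follows that $V^*_{yx'}\le b'$. Hence $a'-b'\le D_{x'y}<a-b$.

(c) For complete strict rankings, $V^*_{xy}+V^*_{yx}\ge V_{xy}+V_{yx}=1$. So the numbers $V^*_{y_{j+1}y_j}$ exceed $1/2$. They are weights of coalitions, and by (b) they are pairwise different. This gives $T\le L$.

For the converse, choose coalitions $S_1,\dots,S_L$ with weights $w_1>\dots>w_L>1/2$. Each voter builds his ranking by starting with $x_0$ and adding $x_1,\dots,x_L$ in turn. He puts $x_j$ at the top if he belongs to $S_j$, and at the bottom otherwise. Then $V_{x_jx_i}=w_j$ and $V_{x_ix_j}=1-w_j$ whenever $i<j$.

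Fix $i<j$. A path from $x_j$ to $x_i$ has a link from an index $l\ge j$ to an index below $j$, and this link scores $w_l\le w_j$. So $V^*_{x_jx_i}=w_j$. A path from $x_i$ to $x_j$ has a link that raises the index, and this link scores at most $1-w_L$. That value is attained by the path $x_ix_Lx_j$, or by the direct link if $j=L$. Thus $D_{x_jx_i}=w_j+w_L-1>0$. For the default $x_i$ this is maximized only by $j=i+1$.
\end{proof}

\subsection{Approximate descents}\label{ss:descents}

Here and in \S\,\ref{ss:route} we work under the hypotheses of Theorem~\ref{th:route}. Since hyperplanes have no mass, $F$ and $\tau$ are continuous, and the first supremum that defines $\tau$ is attained. Since the support is connected, $F(u,\cdot)$ is strictly increasing where it lies strictly between $0$ and $1$. We fix $t^+\in(t_0,1)$, and we put $K=K_{t^+}$ and
\[
\omega(\eps)=\sup_{y\in K}\ \operatorname{dist}\bigl(y,\,K_{\max(m,\,\tau(y)-\eps)}\bigr).
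\]

\begin{lemma}\label{le:omega}
$\omega(\eps)\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Let $y\in K\setminus\{y_*\}$ and let $z$ lie strictly between $y$ and $y_*$. We claim that $\tau(z)<\tau(y)$. Otherwise some $u$ satisfies $F(u,z\cdot u)\ge\tau(y)>m\ge F(u,y_*\cdot u)$. Then $y_*\cdot u<z\cdot u<y\cdot u$. So $F(u,\cdot)$ equals $\tau(y)\in(0,1)$ on the whole interval $[z\cdot u,y\cdot u]$, which is impossible.

If the lemma failed, there would be $\eps_n\to0$ and $y_n\to y\in K$ for which the distance in question stays above some $\delta>0$. Since $y_*\in K_m$, we have $y\ne y_*$. By the claim, some $z$ within $\delta/2$ of $y$ has $\tau(z)<\tau(y)$. Then $z\in K_{\tau(y_n)-\eps_n}$ for large $n$, a contradiction.
\end{proof}

A finite sequence $y_0,\dots,y_T$ that starts at the given point $y_0$ will be called an \textbf{$\eps$-descent} when it has these properties:
\begin{itemize}
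\item[(D1)] $|y_{j+1}-z|\le|y_j-z|$ whenever $j<T$ and $\tau(z)\le\tau(y_j)-\eps$.
\item[(D2)] $\tau(y_j)\le\tau(y_i)+\eps$ whenever $i\le j$.
\item[(D3)] $\tau(y_T)\le m+\eps$.
\end{itemize}
It is then also an $\eps'$-descent for every $\eps'>\eps$. For $t\in[m,t_0]$ we denote by $Y(t)$ its first term with $\tau\le t$, or its last term if there is no such term.

\begin{lemma}\label{le:compare}
For every $\delta>0$ there is $\eps>0$ such that any two $\eps$-descents $(y_i)$ and $(y'_j)$ satisfy the following.

\textup{(i)} Their steps have length at most $\delta$, and they end within $\delta$ of $y_*$.

\textup{(ii)} One can go through both of them from beginning to end, advancing one at a time, so that the two current terms always stay within $\delta$ of each other.

\textup{(iii)} $|Y(t)-Y'(t)|\le\delta$ for all $t\in[m,t_0]$.
\end{lemma}

\begin{proof}
Since $y_*$ is the only minimizer, we can choose $\kappa>0$ such that $K_{m+3\kappa}$ has diameter at most $\delta$. Choose $r>0$ such that $K_{m+\kappa}$ contains the closed ball of centre $y_*$ and radius $r$. Let $\eps\le\min(\kappa,t^+-t_0)$. By (D2), all terms lie in $K$.

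We call a term \emph{early} if it and all its predecessors have $\tau>m+2\kappa$, and \emph{late} otherwise. The late terms lie in $K_{m+3\kappa}$ by (D2), and the last term is late by (D3).

Let $y_i$ be early, and let $v$ be the unit vector in the direction of $y_{i+1}-y_i$ (steps of length zero can be ignored). Applying (D1) to $z=y_*-rv$ gives
\[
2r\,|y_{i+1}-y_i|\le|y_i-y_*|^2-|y_{i+1}-y_*|^2.
\]
So the steps that start at early terms have total length at most $\Lambda=|y_0-y_*|^2/(2r)$. Applying (D1) to the point of $K_{\tau(y_i)-\eps}$ nearest to $y_i$ shows that each of them has length at most $2\omega(\eps)$.

We now go through the two descents. As long as one of the current terms is early, we advance the descent whose current term has the larger value of $\tau$. That term is early, because a descent that reaches its first late term has $\tau\le m+2\kappa$ and therefore waits.

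Say that we advance $y_i$ while the other term is $y'_j$. As $\tau(y'_j)\le\tau(y_i)$, there is $z\in K_{\tau(y_i)-\eps}$ with $|z-y'_j|\le\omega(\eps)$. By (D1),
\begin{align*}
|y_{i+1}-y'_j|^2-|y_i-y'_j|^2
&=|y_{i+1}-z|^2-|y_i-z|^2+2(y_{i+1}-y_i)\cdot(z-y'_j)\\
&\le2\,\omega(\eps)\,|y_{i+1}-y_i|.
\end{align*}
So the squared distance between the current terms never exceeds $4\Lambda\omega(\eps)$ during this phase. Once both are late, we finish in any order, within $K_{m+3\kappa}$. By Lemma~\ref{le:omega}, (i) and (ii) hold for small $\eps$.

If $t\ge m+2\kappa$, a descent that has reached its first term with $\tau\le t$ waits until the other one does the same. So $Y(t)$ and $Y'(t)$ are current at the same time. If $t<m+2\kappa$, both are late. This proves (iii).
\end{proof}

\paragraph{Construction of the curve.} Put $p_0=y_0$. While $\tau(p_j)>m+\eps$, let $p_{j+1}$ be the point of $K_{\tau(p_j)-\eps}$ nearest to $p_j$. By continuity, $\tau(p_j)=t_0-j\eps$. Projecting onto a convex set does not increase the distance to any of its points, so $(p_j)$ is an $\eps$-descent.

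Let $\gamma_\eps$ be its function $Y$. By Lemma~\ref{le:compare}(iii), $\gamma_\eps$ converges uniformly as $\eps\to0$. We define $\gamma$ as the limit. It is continuous, because the $\gamma_\eps$ are step functions whose jumps tend uniformly to zero. It satisfies $\gamma(t_0)=y_0$, and $\tau(\gamma(t))=t$ because $|\tau(\gamma_\eps(t))-t|\le\eps$.

\subsection{Thorough runs are approximate descents}\label{ss:route}

In this section $V$ denotes the function \eqref{eq:V}, which is continuous for $x\ne y$. The Llull matrix of the actual vote is denoted by $\hat V$, and its path scores by $\hat V^*$.

\begin{lemma}\label{le:rich}
For every $\eps>0$ there is $\beta>0$ such that every $\beta$-rich vote has the following properties.

\textup{(i)} If $z\in\R^d$ and $\hat V^*_{xy}>\tau(z)+\eps$, then $|x-z|<|y-z|$.

\textup{(ii)} For every $y\in A$ there is $x\in A$ with $\hat V_{xy}>\tau(y)-\eps$.

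\textup{(iii)} $\hat V^*_{yx}>m-\eps$ for all $y\in A\cap K$ and $x\in A\setminus\{y\}$.
\end{lemma}

\begin{proof}
We take $\beta\le\eps/2$, to be reduced below.

(i) If $|x-z|\ge|y-z|$, then in \eqref{eq:V} we have $y\cdot u-a/2\le z\cdot u$, so that $V_{xy}\le\tau(z)$. Under the hypothesis, some path from $x$ to $y$ has $V>\tau(z)$ on every link. Hence the distance to $z$ increases strictly along it.

(ii) If $y$ is far enough from $y_*$, then $V_{xy}>1-\eps/2$ for every $x$ within distance $1$ of $y_*$. The remaining $y$ lie in a compact ball. For each of them there is $x\neq y$ with $V_{xy}>\tau(y)-\eps/2$, and this inequality persists on neighbourhoods of $x$ and $y$. Finitely many of the latter neighbourhoods cover the ball. For small $\beta$ the agenda meets each of the corresponding neighbourhoods of the points $x$.

(iii) Put $t=m-\eps/2$ and $U=\{u:F(u,y_*\cdot u)=m\}$. For every vector $e\ne0$ there is $u\in U$ with $e\cdot u\ge0$. Indeed, for $\lambda>0$ the value $\tau(y_*+\lambda e)>m$ is attained in some direction $u_\lambda$, which must satisfy $e\cdot u_\lambda>0$. Any limit point of $u_\lambda$ as $\lambda\to0$ will do. For $e=0$ we take any $u\in U$.

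By uniform continuity there is $r>0$ such that $F(u,y_*\cdot u-r)>t$ for all $u\in U$. Given a point $w$, take $u$ as above for $e=w-y_*$, and put $w'=w-2(e\cdot u+r)u$. Then
\[
V_{w'w}=F(u,y_*\cdot u-r)>t,\qquad
|w'-y_*|^2=|e|^2+4r(e\cdot u+r)\ge|w-y_*|^2+4r^2 .
\]
Choose a closed ball $B\supset K$ such that $V_{yw}>t$ for all $y\in K$ and $w\notin B$. This settles the case $x\notin B$.

For $x\in B$, iterating the reflection gives points $x=w_0,w_1,\dots,w_k$ with $V_{w_{i+1}w_i}>t$ and $w_k\notin B$. These conditions persist on neighbourhoods of the $w_i$. By compactness, finitely many of the neighbourhoods of the initial points cover $B$. For small $\beta$ the agenda meets all the corresponding neighbourhoods of the other points. We thus obtain a path $y,w_k,\dots,w_1,x$ in $A$ with $V>t$ on every link.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:route}]
Take $\eps>0$ with $t_0+4\eps\le t^+$, and a vote that satisfies Lemma~\ref{le:rich}. Put $D(y)=\max(0,\max_{x\neq y}D_{xy})$. We claim that
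\begin{align}
D(y)&\ge\tau(y)-m-2\eps\qquad\text{for }y\in A,\label{eq:Dlow}\\
D(y)&\le\tau(y)-m+2\eps\qquad\text{for }y\in A\cap K.\label{eq:Dup}
\end{align}
For \eqref{eq:Dlow} we can assume that $\tau(y)\ge m+2\eps$. The option $x$ given by (ii) then has $\hat V^*_{xy}>m+\eps$. By (i) it is nearer to $y_*$ than $y$ is, and so, by (i) again, $\hat V^*_{yx}\le m+\eps$. This gives \eqref{eq:Dlow}. As for \eqref{eq:Dup}, (i) with $z=y$ gives $\hat V^*_{xy}\le\tau(y)+\eps$, and (iii) bounds $\hat V^*_{yx}$ from below.

Along a thorough run, $D(y_j)$ decreases by Theorem~\ref{th:count}(b), and $D(y_T)=0$. Comparing with $y_0$ through \eqref{eq:Dlow} and \eqref{eq:Dup} gives $\tau(y_j)\le t_0+4\eps$. So the whole run lies in $K$. The same comparison with any earlier term gives (D2) with $4\eps$, and \eqref{eq:Dlow} gives (D3). Finally,
\[
\hat V^*_{y_{j+1}y_j}=D(y_j)+\hat V^*_{y_jy_{j+1}}>\tau(y_j)-3\eps,
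\]
so (i) yields (D1) with $4\eps$. The run is therefore a $4\eps$-descent.

Let $\eps\le\delta/2$ be so small that Lemma~\ref{le:compare} applies to $4\eps$-descents with $\delta/2$ in place of $\delta$. Statement (b) is part (i) of that lemma, and (c) follows from \eqref{eq:Dlow} and \eqref{eq:Dup}. For (a), go through the run and the sequence $(p_i)$ as in part (ii). Let $t_j$ be the value of $\tau$ at the term $p_i$ that is current when $y_j$ is reached. These levels do not increase, and $p_i=\gamma_\eps(t_j)$. Part (iii) gives $|\gamma_\eps-\gamma|\le\delta/2$, whence $|y_j-\gamma(t_j)|\le\delta$.
\end{proof}

\noindent\textit{Remark.} Let $x(s)$ be a $C^1$ curve from $y_0$ that tends to $y_*$, along which $\tau$ decreases strictly. Assume that its velocity is an inward normal, that is, $\dot x\cdot(z-x)\ge0$ for all $z\in K_{\tau(x)}$. Then $|x(s)-z|$ does not increase as long as $\tau(x(s))\ge\tau(z)$. So the points of the curve at the levels $t_0-j\eps$ form an $\eps$-descent. By Lemma~\ref{le:compare}(iii), the curve is $\gamma$ up to parametrization. For a centred normal electorate the regions $K_t$ are the ellipsoids $x^{\mathsf T}\Sigma^{-1}x\le\text{const}$, and this applies to $\dot x=-\Sigma^{-1}x$.

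\subsection{Random proposals}\label{ss:random}

We now prove Theorem~\ref{th:random}. Put $\alpha=2/(3d-1)$. The letters $c,C$ denote positive constants that depend only on the covariance $\Sigma$, on $g$ and on $y_0$. They may change from line to line unless they carry a subscript. We assume that $N$ is large and that the points of the agenda have different norms, which holds almost surely.

\paragraph{Step 1. The scores.}
Put $\|v\|=(v^{\mathsf T}\Sigma v)^{1/2}$ and $\nu(y)=(y^{\mathsf T}\Sigma^{-1}y)^{1/2}$. Both are equivalent to the Euclidean norm. If $\Phi$ is the standard normal distribution function, then
\[
V_{xy}=\Phi(S(x,y)),\qquad S(x,y)=\frac{|y|^2-|x|^2}{2\,\|y-x\|}.
\]
Let $|x|<|y|$. If all the links of a path from $x$ to $y$ have $S\ge s>0$, then adding the numerators and using the triangle inequality gives $S(x,y)\ge s$. On the other hand, every path from $y$ to $x$ has a link with $S<0$. Therefore
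\begin{equation}\label{eq:normal}
V^*_{xy}=V_{xy}>\tfrac12>V^*_{yx}\qquad\text{whenever }|x|<|y|.
\end{equation}
So the norm decreases along any run, and the run ends at the option of least norm. (The transitivity of majority rule for such electorates is due to \cite{ddh}.)

\paragraph{Step 2. The spikes.}
Let $y\ne0$. Write $x=y-av$ with $a>0$ and $\|v\|=1$, and put $v_y=\Sigma^{-1}y/\nu(y)$, so that $\|v_y\|=1$. A direct computation gives
\begin{equation}\label{eq:q}
q(x,y):=\nu(y)-S(x,y)=\tfrac12\,\nu(y)\,\|v-v_y\|^2+\tfrac12\,a\,|v|^2 .
\end{equation}
Let $Q(y,h)=\{x\neq y:q(x,y)\le h\}$. For $h\le\nu(y)$ this set lies in the ball $\{|x|\le|y|\}$. We need four facts, for $r/2<|y|\le r$.
\begin{itemize}
\item[(G1)] On $Q(y,h)$ we have $a\le Ch$, and $v$ lies in a cap of measure at most $C(h/r)^{(d-1)/2}$.
\item[(G2)] $Q(y,\nu(y)/4)$ contains a ball of radius $c|y|$.
\item[(G3)] On $Q(y,\nu(y)/2)$ we have $ca\le|y|-|x|\le Ca$.
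\item[(G4)] There is $c_1>0$ such that, for every $h\le\nu(y)/2$ and every interval $I\subset[c_1h,2c_1h]$,
\[
\operatorname{vol}\{x\in Q(y,h):|y|-|x|\in I\}\ \ge\ c\,|I|\,h^{d-1}(h/r)^{(d-1)/2}.
\]
\end{itemize}
The first two are read off from \eqref{eq:q}. In (G3), the upper bound is the triangle inequality, and the lower one follows from $|y|^2-|x|^2=2aS(x,y)\ge a\,\nu(y)$.

For (G4), the directions with $\nu(y)\|v-v_y\|^2\le h$ form a cap of measure at least $c(h/r)^{(d-1)/2}$. For each of them, $Q(y,h)$ contains the segment $0<a\le h/|v|^2$. Along this segment, $|y|-|x|$ is a $C$-Lipschitz function of $a$ that starts from $0$. By (G3) it reaches at least $2c_1h$, for a suitable $c_1$. So it belongs to $I$ for a set of values of $a$ that has measure at least $c|I|$, and all these values are at least $ch$. Polar coordinates give the claim.

\paragraph{Step 3. Each round nearly minimizes $q$.}
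Put $\eta=C_0(\log N/N)^{1/d}$. Let $E$ be the event that every ball of radius $\eta$ inside $\{|x|\le R\}$ contains a proposal. A union bound over the cubes of a grid shows that $P(E)\to1$ if $C_0$ is large. In this step we assume that $E$ occurs.

Let $x,y$ be options with $|x|<|y|\le|y_0|$. Given an option $w=|w|e$ with $|e|=1$ and $|w|<|y|$, choose a proposal $w'$ within $\eta$ of $-(|w|+2\eta)e$. Then
\[
\eta\le|w'|-|w|\le3\eta,\qquad |w|+|w'|\le3|w-w'|,
\]
so that $S(w',w)\ge-C\eta$. Start from $w=x$ and repeat until $|w|\ge|y|$. At that point either $w=y$ or $V_{yw}>1/2$. Read backwards, these points form a path from $y$ to $x$, which shows that
\[
V^*_{yx}\ge\tfrac12-C\eta.
\]
Now let $x$ be chosen for the default $y$, and let $x'$ be an option with $S(x',y)>S(x,y)$. By \eqref{eq:normal},
\[
V_{xy}-\tfrac12+C\eta\ \ge\ D_{xy}\ \ge\ D_{x'y}\ \ge\ V_{x'y}-\tfrac12 .
\]
Both values of $S$ lie in $[0,\nu(y)]$, where $\Phi'\ge c$. Therefore
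\begin{equation}\label{eq:greedy}
q(x,y)\le q(x',y)+C_1\eta\qquad\text{for every option }x'\ne y.
\end{equation}
By (G2) it follows that
\begin{equation}\label{eq:crude}
q(x,y)\le\nu(y)/2\qquad\text{whenever }|y|\ge C\eta.
\end{equation}

\paragraph{Step 4. Counting chains.}
Put $r_N=((\log N)^6/N)^{1/d}$. Fix $r\in[r_N,|y_0|]$ and put $\rho=r(Nr^d)^{-\alpha}$. Then
\begin{equation}\label{eq:scale}
N\rho^d(\rho/r)^{(d-1)/2}=1.
\end{equation}
Besides, $r\ge\rho$, and $\rho/\eta\to\infty$ uniformly in $r$, because $6(1-d\alpha)\ge6/5$ for $d\ge2$.

Given points $w_0,\dots,w_k$, put $q_j=q(w_{j+1},w_j)$ and $a_j=\|w_{j+1}-w_j\|/\rho$. Let $\ell_j$ be the least $\ell\in\{1,2,4,\dots\}$ such that $q_j\le4\ell\rho$. A sequence of options will be called a \textbf{chain} of $k$ steps if, for every $j<k$:
\begin{itemize}
\item $r/2<|w_j|\le r$ and $q_j\le\nu(w_j)/2$;
\item if $\ell_j\ge2$, then $Q(w_j,\ell_j\rho)$ contains no proposal.
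\end{itemize}
On $E$, the rounds of a run that start in the shell $r/2<|y|\le r$ form a chain. Indeed, the first condition is \eqref{eq:crude}. The second follows from \eqref{eq:greedy}, since $\ell_j\ge2$ implies $q_j-C_1\eta>2\ell_j\rho-\rho>\ell_j\rho$.

Let $Z$ be the union of the sets that a chain requires to be empty. We claim that
\begin{equation}\label{eq:vol}
N\operatorname{vol}(Z)\ \ge\ c\sum_{j:\,\ell_j\ge2}\ell_j^{1/2}a_j .
\end{equation}
Fix $\ell\ge2$, put $h=\ell\rho$, and consider the steps with $\ell_j=\ell$. For them $h\le\nu(w_j)/2$. Put $s_j=|w_j|-|w_{j+1}|$. By (G1) and (G3) we have $c\rho a_j\le s_j\le Ch$. So there is a constant $\kappa\in(0,1]$ such that $I_j=[c_1h,\,c_1h+\kappa s_j]$ lies in $[c_1h,2c_1h]$.

Apply (G4) to $w_j$ and $I_j$. The resulting subset of $Q(w_j,h)$ consists of points whose norm lies between $|w_{j+1}|-c_1h$ and $|w_j|-c_1h$. Since $h$ is the same for all these steps, the subsets are disjoint up to null sets. By \eqref{eq:scale} we get
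\[
N\operatorname{vol}(Z)\ \ge\ c\,\ell^{3(d-1)/2}\sum_{j:\,\ell_j=\ell}a_j\ \ge\ c\,\ell^{3/2}\sum_{j:\,\ell_j=\ell}a_j .
\]
Multiplying by $1/\ell$ and adding over $\ell=2,4,8,\dots$ gives \eqref{eq:vol}, because these weights add up to $1$.

Let $k\le N/2-1$. There are at most $N+1$ ways to choose the first term of a chain. The other terms are random proposals, since their norms are less than $|y_0|$. Given the positions of all the terms, at least $N/2$ further proposals must avoid $Z$, on which $g\ge c$. By \eqref{eq:vol}, the probability of this is at most
\[
\prod_{j:\,\ell_j\ge2}\exp(-c_2\,\ell_j^{1/2}a_j).
\]
We integrate over $w_k,w_{k-1},\dots,w_1$ in turn, in polar coordinates around the preceding point. By (G1), \eqref{eq:scale} and the boundedness of $g$, for every real $\theta$ we obtain
\begin{equation}\label{eq:moment}
\mathbb E\sum_{\text{chains of $k$ steps}}\exp\Bigl(\theta\sum_{j<k}a_j\Bigr)\ \le\ (N+1)\,G(\theta)^k,
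\end{equation}
where
\[
G(\theta)=C_2\sum_{\ell=1,2,4,\dots}\ell^{(d-1)/2}\int_0^{C_3\ell}a^{d-1}\exp\bigl(\theta a-c_2\,\ell^{1/2}a\bigr)\,da .
\]
For $\ell=1$ we have inserted the factor $e^{-c_2a}$, which costs only a constant because $a\le C_3$. The function $G$ depends on neither $N$ nor $r$.

For $\theta\le1$ and large $\ell$, the term of index $\ell$ is at most $C\ell^{(d-1)/2}\ell^{-d/2}=C\ell^{-1/2}$. So $G(1)$ is finite. By dominated convergence, $G(\theta)\to0$ as $\theta\to-\infty$.

\paragraph{Step 5. The lower bound.}
Take $r=|y_0|$. On $E$ every run ends at a point of norm at most $\eta<r/2$. So its rounds that start in the shell form a chain with $\sum s_j\ge r/2$. By (G3), this chain has $\sum a_j\ge cr/\rho\ge c_3N^\alpha$.

Apply \eqref{eq:moment} with $\theta=1$ and Markov's inequality. The probability that such a chain exists with at most $c_4N^\alpha$ steps is at most
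\[
\sum_{k\le c_4N^\alpha}(N+1)\,G(1)^k\,e^{-c_3N^\alpha}.
\]
This tends to $0$ if $c_4$ is small enough.

\paragraph{Step 6. The upper bound.}
Choose $\theta_0>0$ such that $G(-\theta_0)\le e^{-2}$. By (G3), every chain has $\sum a_j\le Cr/\rho=C_4(Nr^d)^\alpha$. Put
\[
k=\bigl\lceil\theta_0C_4(Nr^d)^\alpha+3\log N\bigr\rceil .
\]
A chain of $k$ steps would contribute at least $e^{-k}$ to the sum in \eqref{eq:moment} with $\theta=-\theta_0$. So the probability that one exists is at most $(N+1)e^{-k}\le2N^{-2}$. A longer chain would contain one of $k$ steps.

We apply this to the $O(\log N)$ radii $r=2^{-i}|y_0|\ge r_N$. With probability tending to $1$, the rounds of any run that start in the corresponding shells number at most
\[
C\sum_{i\ge0}(2^{-id}N)^\alpha+C(\log N)^2\ \le\ CN^\alpha .
\]
Each remaining round starts at a different proposal of norm less than $r_N$. The expected number of such proposals is at most $C(\log N)^6$, so there are at most $(\log N)^7$ of them with probability tending to $1$. This completes the proof. \qed

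\end{document}
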